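# Near-Linear Bags Take Coarsening-based Subgraph GNNs Beyond 3-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening-based Subgraph GNNs (CS-GNNs) process one marked copy of a graph for each node set in a bag. Bar-Shalom, Eitan, Frasca and Maron proved that the bag of all nodes and edges makes CS-GNN strictly more expressive than node-based Subgraph GNNs. That bag can have quadratic size, and the models it beats lie strictly below the 3-WL test.

We improve both the size bound and the guarantee. We construct an equivariant coarsening with $O(n\log^2 n)$ super-nodes for which CS-GNN is strictly more expressive than 3-WL. The architecture is unchanged, the marks are binary, and the super-nodes carry no features. The guarantee holds even when the bag of the comparison graph is chosen adversarially.

The size is optimal up to the factor $\log^2 n$, since $n$ super-nodes are needed even to match node-based models. The adversarial guarantee for 4-WL requires $\Omega(n^2)$ super-nodes.

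## 1 Introduction

A Subgraph GNN runs message passing on a bag of marked copies of its input. A bag of size $T$ on an $n$-node graph requires $Tn$ feature vectors. With one copy per node, these models are bounded by 3-WL [2], and the strongest of them, GNN-SSWL+, is strictly weaker than 3-WL [3].

Bar-Shalom et al. [1] introduced CS-GNN, in which each copy marks a set of nodes selected by a coarsening function. Their strongest expressivity result [1, Section 4.3 and Appendix D] is that some coarsening makes CS-GNN strictly more expressive than GNN-SSWL+. This coarsening lists all nodes and all edges. It separates a particular pair of 3-WL-equivalent graphs, but it is not shown to separate everything that 3-WL does.

| Model | Bag size | Guarantee |
|---|---|---|
| GNN-SSWL+ [3] | $n$ | strictly below 3-WL |
| CS-GNN on nodes and edges [1] | $n+\lvert E\rvert$, up to $\Theta(n^2)$ | strictly above GNN-SSWL+ |
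| Local 3-GNN [5, 6] | $n^2$ | strictly above 3-WL |
| CS-GNN, this paper | $O(n\log^2 n)$ | strictly above 3-WL |

**Our approach.** The stable 3-WL colors span a matrix algebra. Its dimension can be $n^2$, but it is generated by its diagonal together with $O(\log n)$ zero-one matrices. We use columns of these generators as super-nodes.

Two obstacles arise. First, a bag does not record which matrix or which node a column came from. We add random *hint* sets from which the network recovers this information. Second, unordered sets lose direction: a family of subsets of a triangle that is invariant under rotations is also invariant under reflections. We recover directed matrix products from third-order statistics of the bag.

**Contributions.** We prove (1) that a near-linear equivariant bag makes CS-GNN strictly more expressive than 3-WL, and that the resulting model is bounded by no fixed level of the WL hierarchy; (2) that the optimal worst-case bag size for the original conclusion of [1] is linear; and (3) that our adversarial guarantee cannot be extended to 4-WL with a subquadratic bag.

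## 2 Related work

**Subgraph GNNs.** The closest work is [1], whose separation rests on the edge-based models of [4]. Marking all $k$-tuples and processing the copies independently [7] does not cover 3-WL for any fixed $k$ [5]. The Local 3-GNN covers it with $n^3$ features [5, 6]. Small bags have been selected by learning [8] and by centrality [9], and Sbicego et al. [10] compare networks on pooled substructures with ordinary pooling. We know of no earlier exactly invariant Subgraph GNN with binary marks that covers 3-WL with $o(n^2)$ subgraphs.

**Algebra and symmetry.** The algebra of stable colors, and the use of generic matrices in it, go back to Weisfeiler and Leman [11]. Its semisimplicity is used to study refinement in [12]. Our examples beyond the WL hierarchy are those of Dawar and Khan [15], who build on [13, 14]. Our lower bounds follow the small-orbit method familiar from symmetric linear programs [18]. They use circulant graphs, as in [17], and a classical pair of polar graphs [19].

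## 3 Preliminaries

**Notation.** A graph $G=(V,E)$ is simple and undirected, with $n=|V|$ and adjacency matrix $A$. It may have node labels $\ell$ from an ordered set. We write $I$ and $J$ for the identity and all-ones matrices, and $[\cdot]$ for an indicator. A *relation* is a zero-one matrix $Q$, and its *column* at $u$ is $Q_u=\{y:Q(y,u)=1\}$.

A *bag* is a set $\mathcal F$ of subsets of $V$, called *super-nodes*. The pair $(G,\mathcal F)$ is an *instance*. A *coarsening* $\mathcal T$ assigns a bag to every graph. It is *equivariant* if every isomorphism $G\to G'$ maps $\mathcal T(G)$ onto $\mathcal T(G')$.

**CS-GNN.** We use the layer of [1, Definition A.5] with simple marking, written as a color refinement on $\mathcal F\times V$. Initially $c_0(S,v)=(\ell(v),[v\in S])$. The color $c_{t+1}(S,v)$ consists of $c_t(S,v)$ and four multisets:

- **(M1)** $c_t(S,v')$, over the neighbors $v'$ of $v$;
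- **(M2)** $c_t(S',v)$, over the super-nodes $S'$ joined to $S$ by an edge of $G$;
- **(M3)** $(c_t(S',v),|S|,|S'|,|S\cap S'|)$, over the super-nodes $S'\ni v$;
- **(M4)** $(c_t(S,v'),|S|,[v=v'])$, over $v'\in S$.

The last two are the symmetry-based updates of [1]. Their extra entries, together with the mark $[v\in S]$, spell out the orbit encoding used there.

Let $c=(c_t)_{t\ge0}$. The *row* of $S$ is the multiset of colors $c(S,v)$ over $v\in V$. We write $(G,\mathcal F)\equiv(H,\mathcal F')$ if the multisets of rows agree. As usual, injective layers and pooling separate inequivalent instances, and no choice of parameters separates equivalent ones.

**The 3-WL test.** We number the tests so that $k$-WL matches counting logic with $k$ variables [13]. Thus 3-WL can be run on pairs:
$$\chi_0(x,v)=(\ell(x),\ell(v),I(x,v),A(x,v)),$$
$$\chi_{t+1}(x,v)=\big(\chi_t(x,v),\{\!\{(\chi_t(x,y),\chi_t(y,v)):y\in V\}\!\}\big).$$
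It separates two graphs if their color histograms differ in some round.

We identify color classes with relations and use the following standard facts [11, 12]. Transposition permutes the classes of each round. The classes of the stable coloring $\chi$ can be computed and canonically ordered in polynomial time. They span a real matrix algebra $W$. The classes of nodes under $u\mapsto\chi(u,u)$ are called *fibers*. The color $\chi(x,v)$ determines the fibers of $x$ and $v$, and the multiset of colors $\chi(\cdot,u)$ depends only on the fiber of $u$.

## 4 A near-linear coarsening beyond 3-WL

**Overview.** An unrestricted coarsening can separate two given graphs for an uninformative reason, for example by giving them bags of different sizes. We prove a guarantee that such encodings cannot provide.

**Definition 4.1 (Certification).** A coarsening $\mathcal T$ *certifies* $k$-WL if, whenever $k$-WL separates $G$ from $H$, we have $(G,\mathcal T(G))\not\equiv(H,\mathcal F')$ for every bag $\mathcal F'$ on $H$.

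Taking $\mathcal F'=\mathcal T(H)$ shows that CS-GNN is then at least as expressive as $k$-WL.

**Theorem 4.2 (Main result).** There is an equivariant coarsening $\mathcal T$ such that:

1. $|\mathcal T(G)|=O(n\log^2 n)$ for every graph with $n\ge2$ nodes;
2. $\mathcal T$ certifies 3-WL;
3. for every $k$, CS-GNN with $\mathcal T$ separates two graphs that $k$-WL does not.

In particular, CS-GNN with $\mathcal T$ is strictly more expressive than 3-WL. The bag is computed in polynomial time from a polynomial-length seed that depends only on $n$. A random seed works for all $n$-node graphs simultaneously with probability at least $1-2^{-n}$.

We describe the bag in Section 4.1, state its two key properties in Section 4.2, and give lower bounds in Section 4.3. All proofs are in Appendix B.

### 4.1 Construction of the bag

The bag of a graph is the union of the bags of its components. An isolated node gets its singleton. So let $G$ be connected with $n\ge2$, and put $\lambda=\lceil\log_2n\rceil$.

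For irreflexive relations $R,R'$, there are at most 32 Boolean combinations $Q$ of $I,R,R'$. Let $\mathrm{Col}(R,R';u)$ be the set of their nonempty columns $Q_u$. It always contains $\{u\}$, $V\setminus\{u\}$ and $V$.

**Code sets.** A *code* is a list of $L=10\lambda+2$ irreflexive relations $R_1,\dots,R_L\in W$ with two properties:

- **(C1)** for any two distinct off-diagonal stable classes, some $R_i$ contains exactly one of them;
- **(C2)** the $R_i$ and the diagonal stable classes generate $W$ as an algebra.

Codes exist by Lemma B.5. We include $\mathrm{Col}(R_i,R_j;u)$ for all $i,j,u$, which gives at most $32L^2n$ sets.

**History sets.** Let $r(u)$ be the number of distinct colors $\chi(\cdot,u)$. Call $u$ *poor* if $r(u)\le C\lambda$, and *rich* otherwise. Here $C$ is an absolute constant fixed in Appendix B.2.

For every poor $u$, every round $t$, and all off-diagonal classes $B,B'$ of $\chi_t$, we include $\mathrm{Col}(B,B';u)$. Over all rounds, the columns $B_u$ form a laminar family on $r(u)$ atoms, so at most $2r(u)$ of them are distinct. Each poor node therefore contributes at most $128C^2\lambda^2$ sets.

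Let $\mathcal F_0$ consist of the code sets and the history sets.

**Hint sets.** Let $X$ be a fiber, and let $P$ be a subset of the colors $\chi(\cdot,u)$ for $u\in X$. Put $P[u]=\{y:\chi(y,u)\in P\}$. The family $\{P[u]:u\in X\}$ is the *layer* of $P$.

Set $h=11\lambda$. For each rich fiber, with $r$ colors, draw $512h$ independent sets $P$ as follows: order the colors at random and take the first $j$, where $j$ is uniform in $\{0,\dots,r\}$. Keep each distinct layer obtained in this way independently with probability $1/2$.

The bag $\mathcal F$ consists of $\mathcal F_0$ and the nonempty members of the kept layers. The hints add $O(n\lambda)$ sets, so $|\mathcal F|=O(n\log^2n)$.

**Exceptional graphs.** Call a connected graph *exceptional* if it has at least four nodes, no nontrivial automorphism, and fibers of size at most four. Such graphs can be recognized and canonically ordered as $v_1,\dots,v_n$ in polynomial time [16]. For them we use a different bag of size $2n$: all singletons, all prefixes $\{v_1,\dots,v_i\}$, and $\{v_1,v_4\}$. This case serves only to give item 3 of the theorem.

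### 4.2 Expressive power

The network stores a color for each pair of nodes in the rows of the largest super-nodes:
$$\kappa(x,v)=\begin{cases}c(V\setminus\{x\},v)&x\ne v,\\ c(V,v)&x=v.\end{cases}$$
Both propositions below concern the bag $\mathcal F$ of code, history and hint sets. Their proofs use only (M1) and (M3).

**Proposition 4.3 (The bag reveals the colors).** For any code, with probability at least $3/4$ over the hints, $\kappa$ determines $\chi$ on $G$.

**Proposition 4.4 (Revealed colors are certified).** Suppose $\kappa$ determines $\chi$ on $G$. Let $(H,\mathcal F')$ be a connected instance in which the row of some singleton shares a color with the row of a singleton of $(G,\mathcal F)$. Then 3-WL does not separate $G$ and $H$.

### 4.3 Lower bounds

The first bound shows that Theorem 4.2 is optimal up to the factor $\log^2n$. It also determines the order of the bag size needed for the original result of [1].

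**Proposition 4.5 (Matching node-based models).** Let $\mathcal T$ be equivariant, and suppose CS-GNN with $\mathcal T$ is at least as expressive as GNN-SSWL+. Then for every prime $n>100$, some $n$-node graph has $|\mathcal T(G)|\ge n$. Conversely, there is an equivariant coarsening with at most $2n$ super-nodes that makes CS-GNN strictly more expressive than GNN-SSWL+.

The second bound shows that 3-WL is the last level that a near-linear bag can certify, however much computation the coarsening uses.

**Theorem 4.6 (Certifying 4-WL).** Let $\mathcal T$ be equivariant and certify 4-WL. For all large $d$, some graph on $n=(3^{2d}-1)/2$ nodes has $|\mathcal T(G)|\ge n^2/600$.

## 5 Conclusions

With the right super-nodes, CS-GNN strictly exceeds 3-WL while storing only $O(\log^2n)$ times as many feature vectors as a node-based Subgraph GNN. It remains open whether $O(n)$ super-nodes suffice, and whether a near-quadratic bag can certify 4-WL.

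**Limitations.** Our results concern bag size. The coarsening runs 3-WL during preprocessing, and a layer may take cubic time up to logarithmic factors, so we do not obtain a faster isomorphism test. The super-nodes overlap, as do those of the node-and-edge bag of [1]. On very sparse graphs our size bound exceeds the size of that bag. Theorem 4.6 applies to certification, and does not exclude smaller bags that match 4-WL without certifying it.

## Appendix

- Appendix A defines what it means for the network to observe a quantity.
- Appendix B.1 develops rules for computing with such quantities.
- Appendices B.2 and B.3 prove the upper bound, and Appendix B.4 proves the lower bounds.

## A Basic Definitions

**Definition A.1 (System).** A *system* consists of one or two connected instances with the same number $n\ge2$ of nodes. Each bag contains $V$ and all sets $V\setminus\{x\}$. If there are two instances, their rows of $V$ are equal.

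**Definition A.2 (Observable).** A *table* is a function $f(S,v)$ on each instance, and a *matrix* is a function $Y(x,v)$ on each instance. Operations on them are performed in each instance separately. A table is *observable* if it is a function of $c(S,v)$. A matrix is *observable* if it is a function of $\kappa(x,v)$. A node set is *observable* if its indicator is a function of $\kappa(v,v)$. In each case the same function must serve for both instances.

**Definition A.3 (Moments).** For a matrix $Y$ and a set $S\subseteq V$, define the matrices
$$w^+_Y(S)(x,v)=[v\in S]\,[x\in S]\sum_{y\in S}Y(y,v),$$
$$w^-_Y(S)(x,v)=[v\in S]\,[x\notin S]\sum_{y\notin S}Y(y,v).$$
Both vanish when $S=\emptyset$. For a relation $Q$ and a node set $O$, the *moments* are
$$M^\pm_{Q,O}Y=\sum_{u\in O}w^\pm_Y(Q_u).$$
We omit $O$ when $O=V$.

## B Proofs

### B.1 Computing with observables

On finitely many finite instances the refinement stabilizes. Hence $c(S,v)$ determines the multisets (M1)–(M4) formed with $c$ in place of $c_t$.

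**Lemma B.1 (Rows).** In connected instances, two rows that share a color have proportional histograms.

*Proof.* By (M1), a node of color $a$ has a fixed number $d_{ab}$ of neighbors of color $b$ in its row. By connectivity, the two rows use the same colors. In either row the class sizes satisfy $n_ad_{ab}=n_bd_{ba}$. By connectivity again, these equations determine all ratios $n_a/n_b$. ∎

**Lemma B.2 (Basic rules).** In a system, let $Y$ be an observable matrix and $f$ an observable table.

(a) Entrywise functions of observables are observable. So are the tables $|S|$ and $[v\in S]$, and the matrices $I$, $J$, $A$ and $(x,v)\mapsto\ell(v)$.

(b) The tables $Y(v,v)$, $\sum_{y\in S}Y(y,v)$ and $\sum_{y\notin S}Y(y,v)$ are observable.

(c) The table $\sum_{v'\in V}f(S,v')$ is observable.

(d) The matrices $\sum_{S\ni v,\,S\ni x}f(S,v)$ and $\sum_{S\ni v,\,S\not\ni x}f(S,v)$ are observable.

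(e) The matrices $JY$ and $Y^{\top}J$ are observable. So are $DY$ and $YD$ for every observable diagonal $D$.

(f) The trace of $Y$ and the sum of its entries are the same in both instances.

*Proof.* (a) The message from $V$ in (M3) reveals $|S|$. Hence $\kappa(x,v)$ reveals whether $x=v$. For $x\neq v$, the number of unmarked neighbors of $v$ in the row of $V\setminus\{x\}$ is $A(x,v)$. The other claims are immediate.

(b) In (M3), the sender of size $n$ delivers $\kappa(v,v)$. The senders of size $n-1$ are the sets $S'=V\setminus\{y\}$ with $y\ne v$. Each delivers $\kappa(y,v)$ together with $|S|-|S\cap S'|=[y\in S]$.

(c) All rows have $n$ entries, so by Lemma B.1 a color determines its row.

(d) For $x\ne v$, the entry $(V\setminus\{x\},v)$ receives $c(S,v)$ from every $S\ni v$, and the intersection size reveals $[x\in S]$. For $x=v$, use the entry $(V,v)$.

(e) By (b), the table $g(S,v)=\sum_yY(y,v)$ is observable. This gives $JY$. The sum of $[v'\notin S]\,g(S,v')$ over the row of $S=V\setminus\{x\}$ is $\sum_yY(y,x)$. By (c), this gives $Y^\top J$ off the diagonal. On the diagonal, $Y^\top J$ equals $JY$. Finally, $DY$ and $YD$ are the entrywise products of $Y$ with $DJ$ and $JD$.

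(f) The trace is determined by the row of $V$. The sum of the entries is the trace of $JY$. ∎

By (a) and (e), $\chi_0$ is observable in every system.

**Lemma B.3 (Observable moments).** Let $Y$ be an observable matrix.

(i) If $\mu$ is an observable table that depends only on $S$, then $\sum_{S\in\mathcal F}\mu(S)w^\pm_Y(S)$ is observable.

(ii) Let $Q$ be an observable relation and $O$ an observable node set. Suppose the bag of the first instance contains every nonempty $Q_u$ with $u\in O$. Then $M^\pm_{Q,O}Y$ is observable.

*Proof.* Part (i) follows from rules (b) and (d).

For (ii), note that $S=Q_v$ exactly when $\sum_{y\in S}Q(y,v)=|S|$ and $\sum_{y\notin S}Q(y,v)=0$. By (b) and (c), the table
$$\mu(S)=|\{u\in O:Q_u=S\}|$$
is therefore observable. In either instance, with $\mathcal F$ denoting its bag,
$$\sum_{v}\Big([v\in O]\,|Q_v|-\sum_{S\ni v}\mu(S)\Big)=\sum_{u\in O,\;Q_u\notin\mathcal F}|Q_u|.$$
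By (d) and (e), the left side is the trace of an observable matrix. It vanishes in the first instance, so by (f) it vanishes in the second. Thus both bags contain all the required columns, and $M^\pm_{Q,O}Y=\sum_S\mu(S)w^\pm_Y(S)$ in both. Now apply (i). ∎

The next lemma recovers directed products. Given a family $\mathcal R$ of irreflexive relations, define the *type* of a pair $(y,v)$ to be $\big(I(y,v),(R(v,y))_{R\in\mathcal R}\big)$. The diagonal forms a single type, with indicator $I$.

**Lemma B.4 (Recovering direction).** Let $\mathcal R$ be a family of observable irreflexive relations. Suppose $M^\pm_QY$ is observable whenever $Q$ is a Boolean combination of $I$ and at most two members of $\mathcal R$, and $Y$ is an observable indicator of a type. Then every type indicator $Y$ is observable, and so is $RY$ for every $R\in\mathcal R$.

*Proof.* **Step 1: symmetric parts.** Expanding the definitions gives
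$$M^+_QY+M^-_{J-Q}Y=QQ^\top Y.$$
For irreflexive $Q$ we have $(Q+I)(Q+I)^\top-QQ^\top-I=Q+Q^\top$. Hence $(Q+Q^\top)Y$ is observable for every irreflexive $Q$ and every $Y$ as in the hypothesis. Taking $Y=I$ shows that $Q^\top$ is observable. In particular, all type indicators are observable.

**Step 2: a relation that separates two types.** Fix $x\ne v$, and call a number *known* if it is determined by $\kappa(x,v)$. Let $\alpha$ be the type of $(x,v)$. Let $\beta\ne\alpha$ be an off-diagonal type, with indicator $Y_\beta$. Every $y$ with $Y_\beta(y,v)=1$ differs from both $x$ and $v$.

For an irreflexive Boolean combination $Q$ as above, put
$$p_Q=(QY_\beta)(x,v),\qquad q_Q=(Q^\top Y_\beta)(x,v).$$
Let $\alpha_Q=Q(v,x)$, and let $\beta_Q$ be the common value of $Q(v,y)$ on pairs $(y,v)$ of type $\beta$. Since $x,y,v$ are distinct,
$$\big(M^+_{Q+I}Y_\beta-M^+_QY_\beta\big)(x,v)=\sum_yY_\beta(y,v)\big(Q(x,v)Q(y,v)+Q(v,x)Q(y,x)+Q(v,y)Q(x,y)\big).$$
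The first product contributes a known number, by rule (e). So $\alpha_Qq_Q+\beta_Qp_Q$ is known. By Step 1, $p_Q+q_Q$ is also known. Therefore $p_Q$ is known whenever $\alpha_Q\ne\beta_Q$.

**Step 3: an arbitrary relation.** Let $R\in\mathcal R$ have $\alpha_R=\beta_R$. Since $\alpha\ne\beta$, some $R'\in\mathcal R$ has $\alpha_{R'}\ne\beta_{R'}$.

- If $\alpha_R=1$, Step 2 applies to $R\cap R'$ and $R\setminus R'$, and $p_R=p_{R\cap R'}+p_{R\setminus R'}$.
- If $\alpha_R=0$, Step 2 applies to $R\cup R'$ and $R'\setminus R$, and $p_R=p_{R\cup R'}-p_{R'\setminus R}$.

Thus $p_R$ is known for every $R\in\mathcal R$.

**Step 4: the remaining cases.** For the diagonal type, $RI=R$ is observable. The type indicators sum to $J$, and $RJ$ is observable by rule (e) applied to $R^\top$. Subtraction therefore gives $(RY_\alpha)(x,v)$. Finally, at $x=v$ we have $(RY)(v,v)=\sum_yR^\top(y,v)Y(y,v)$, which is observable by (e). ∎

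### B.2 Proofs of Section 4.2

*Proof of Proposition 4.3.* We work in the system whose only instance is $(G,\mathcal F)$.

**Step 1: layers.** Let $P,P'$ be color sets for fibers $X,X'$. For $u\in X$ and $u'\in X'$, the color $\chi(u,u')$ decides whether $P[u]=P'[u']$. A color that occurs in $X\times X'$ occurs at every node of $X$ and at every node of $X'$. It follows that two layers are equal or disjoint. It also follows that all members of a layer arise from the same number of nodes $u$. The members of a layer have the same size, and $\mathcal F_0$ is a union of layers.

**Step 2: tests.** A *test* $\theta$ consists of two pairs $(x,v)$ and $(x',v')$, a sign, and a matrix $Y$ that is either $I$ or a class of some $\chi_t$. The classes of all rounds form a laminar family on $n^2$ pairs. Hence there are at most $4n^6\le2^{8\lambda}$ tests. Put
$$\theta(S)=w^\pm_Y(S)(x,v)-w^\pm_Y(S)(x',v'),\qquad g_{\theta,X}(P)=\sum_{u\in X}\theta(P[u]).$$
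Call $\theta$ *active* if $g_{\theta,X}$ is not identically zero for some rich fiber $X$. Call it *detected* if
$$\sum_{S\in\mathcal F,\;|S|=s}\theta(S)\ne0\quad\text{for some }s.$$

**Step 3: with probability at least $3/4$, every active test is detected.** Fix an active $\theta$ and a rich fiber $X$ that witnesses this. Write $g=g_{\theta,X}$, and let $r>C\lambda$ be the number of colors at $X$. We need three estimates for one sample $P$.

*Nonvanishing.* The function $g$ is a nonzero multilinear polynomial of degree at most three in the indicators of the colors. The distribution of $P$ can also be obtained by drawing $p$ uniformly from $[0,1]$ and including each color independently with probability $p$. Choose a monomial of $g$ of largest degree. However the other variables are fixed, some assignment to the variables of this monomial makes $g$ nonzero. Thus
$$\Pr[g(P)\ne0]\ge\int_0^1\min(p,1-p)^3\,dp=\frac1{32}.$$

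*Size.* For a fixed order of the colors, $|P[u]|$ increases strictly with $j$. So any given size has probability at most $1/(r+1)$.

*Collision with $\mathcal F_0$.* Whatever the value of $C$, we have $|\mathcal F_0|\le32n(L^2+4n^2)\le2^{a\lambda}$ for an absolute integer $a$. For fixed $u$, the map $P\mapsto P[u]$ is injective. So at most $2^{a\lambda}$ sets $P$ have their layer inside $\mathcal F_0$. A particular $P$ of size $j$ has probability at most $\binom rj^{-1}\le2^{-\min(j,r-j)}$. Splitting according to whether $\min(j,r-j)<(a+8)\lambda$ bounds the collision probability by
$$\frac{2(a+8)}{C}+2^{-8}.$$

Now expose the samples for $X$ one at a time. Call a sample *useful* if $g(P)\ne0$, its layer is disjoint from $\mathcal F_0$, and its size $|P[u]|$ differs from those of all earlier useful samples. Fix $C=128(2a+27)$. While fewer than $h=11\lambda$ samples have been useful, the next one is useful with conditional probability at least
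$$\frac1{32}-\frac{11}{C}-\frac{2(a+8)}C-\frac1{256}\ge\frac1{64}.$$
A binomial variable with parameters $512h$ and $1/64$ has mean $8h$. By Chernoff's bound, we obtain $h$ useful samples except with probability at most $e^{-h}$.

Suppose we have them, with distinct sizes $s_1,\dots,s_h$. Condition on all samples and on the coins of all other layers. By Step 1, the sum of $\theta$ over the $i$-th useful layer is nonzero. Hence the total of $\theta$ over super-nodes of size $s_i$ takes two different values according to the $i$-th coin. It does not depend on the other $h-1$ coins. So all $h$ totals vanish with probability at most $2^{-h}$.

A union bound over the tests gives failure probability at most $2^{8\lambda}\cdot2\cdot2^{-11\lambda}\le1/4$.

**Step 4: consequences of detection.** Assume that every active test is detected. Apply Lemma B.3(i) with $\mu(S)=[|S|=s]$. It shows that if $Y$ is observable, the two pairs of an active test with matrix $Y$ have different values of $\kappa$. We use this twice.

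First, the set $O$ of poor nodes is observable. Indeed, let $v$ be rich and $v'$ poor. Take the test with pairs $(v,v)$ and $(v',v')$, sign $+$, and $Y=I$. On the fiber of $v$, the choice $P=\{\chi(v,v)\}$ gives $g=1$. So the test is active, and $\kappa(v,v)\ne\kappa(v',v')$.

Second, let $Y$ be an observable matrix that is allowed in a test, let $Q\in W$ be a relation, and let $X$ be a rich fiber. Then $M^\pm_{Q,X}Y$ is observable. Indeed, there is one $P$ with $Q_u=P[u]$ for all $u\in X$. So any two pairs on which this moment differs give an active test.

**Step 5: induction on rounds.** We know that $\chi_0$ is observable. Suppose $\chi_t$ is, and let $\mathcal R$ be the family of its off-diagonal classes. The type indicators are then $I$ and the members of $\mathcal R$. For $Q$ and $Y$ as in Lemma B.4,
$$M^\pm_QY=M^\pm_{Q,O}Y+\sum_{X\text{ rich}}M^\pm_{Q,X}Y.$$
The first term is observable by Lemma B.3(ii), because the bag contains the history sets. The other terms are observable by Step 4.

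Lemma B.4 shows that $BB'$ is observable for all $B,B'\in\mathcal R$. Products involving a diagonal class are observable by rule (e). These products and $\chi_t$ determine $\chi_{t+1}$. Hence every $\chi_t$ is observable, and so is $\chi$. ∎

*Proof of Proposition 4.4.* **Step 1: the instances form a system.** By Lemma B.1, the two singleton rows are proportional. Each has exactly one marked entry, so they are equal, and $H$ has $n$ nodes.

By (M3), every node of $H$ lies in one super-node of size $n$ and in $n-1$ super-nodes of size $n-1$, as in $G$. So $\mathcal F'$ contains the whole node set and the complement of every singleton. Also, $c(\{u\},v)$ determines $c(V,v)$, so the rows of the whole node sets agree.

**Step 2: transferring $W$.** Apply rule (f) to the indicator of a value of $\kappa$. This shows that the same values occur in both instances. Every $Y\in W$ is a function of $\kappa$ on $G$. Let $\phi(Y)$ be the same function of $\kappa$ on $H$. Thus $\phi(Y)$ is the unique matrix on $H$ for which the pair $(Y,\phi(Y))$ is observable. The map $\phi$ is linear, commutes with entrywise operations, and maps $I$ and $J$ to $I$ and $J$.

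**Step 3: $\phi$ preserves products.** Let
$$W_0=\{Z\in W:\phi(ZY)=\phi(Z)\phi(Y)\text{ for all }Y\in W\}.$$
This is a subalgebra of $W$. By rule (e), it contains the diagonal classes.

Take $\mathcal R=\{(R_i,\phi(R_i)):i\le L\}$. The bag $\mathcal F$ contains the code sets, so Lemma B.3(ii) with $O=V$ verifies the hypothesis of Lemma B.4. By (C1), each off-diagonal stable class $B$ is a type indicator on $G$. This type indicator is observable, so on $H$ it equals $\phi(B)$.

Lemma B.4 now says that the pair $(R_iB,\phi(R_i)\phi(B))$ is observable. In other words, $\phi(R_iB)=\phi(R_i)\phi(B)$. For diagonal $B$, the same identity follows from rule (e). Hence $R_i\in W_0$ for every $i$, and (C2) gives $W_0=W$.

**Step 4: 3-WL agrees on $G$ and $H$.** Run 3-WL on both graphs. The coloring $\chi_0$ is observable. Suppose $\chi_t$ is. Then $\phi$ maps each class of $\chi_t$ on $G$ to the class of the same color on $H$. By Step 3, the products of these classes are observable, so $\chi_{t+1}$ is observable. By rule (f), the histograms agree in every round. ∎

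### B.3 Proof of Theorem 4.2

**Lemma B.5 (Codes).** A randomized polynomial-time procedure that reads only the ordered list of stable classes produces a code with probability at least $1/2$.

*Proof.* Let $\rho=\dim W\le n^2$. The complexification of $W$ is closed under conjugate transposition, so it is isomorphic to a direct sum of full matrix algebras. Such an algebra has two generators: a diagonal matrix with pairwise distinct entries, and the matrix whose blocks are all-ones. The span of the words of length at most $i$ grows strictly with $i$ until it is the whole algebra. Hence some $\rho$ words of length less than $\rho$ in the two generators form a basis.

Substitute $Z_1=\sum_Ba_BB$ and $Z_2=\sum_Bb_BB$ into these words, where $B$ ranges over the stable classes. The determinant of their coordinate vectors is a nonzero polynomial in the coefficients $a_B,b_B$. Its degree is less than $\rho^2\le2^{4\lambda}$. Choose the coefficients to be independent uniform integers with $4\lambda+1$ bits. By the Schwartz–Zippel lemma, $Z_1$ and $Z_2$ generate $W$ with probability at least $1/2$.

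For each of $Z_1,Z_2$ and each bit position, take the union of the off-diagonal classes whose coefficient has that bit set. These $8\lambda+2$ relations and the diagonal classes span a space containing $I,Z_1,Z_2$, which gives (C2). Numbering the off-diagonal classes in binary gives $2\lambda$ further relations that satisfy (C1). ∎

*Proof of Theorem 4.2.* **Step 1: fixing the randomness.** For a non-exceptional component with at least two nodes, one *attempt* draws a candidate code and then the hints. It *succeeds* if (C1) and (C2) hold and $\kappa$ determines $\chi$. Success can be checked in polynomial time by linear algebra and color refinement.

By Lemma B.5 and Proposition 4.3, an attempt succeeds with probability at least $3/8$. This remains at least $1/3$ when the uniform choices are simulated by polynomially many fair bits. The seed supplies bits for a sequence of independent attempts, and each component uses the first attempt that succeeds on it. If none does, it uses the singletons.

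Labels matter only through their relative order, so there are $2^{O(n^2)}$ possible components with at most $n$ nodes. With $O(n^2)$ attempts, a union bound shows that a random seed works for all of them with probability at least $1-2^{-n}$. Fix such a seed for each $n$.

Every choice depends only on the seed and on canonical data, so $\mathcal T$ is equivariant. The counts in Section 4.1 give item 1.

**Step 2: exceptional components.** In the exceptional bag, the super-nodes containing each node have the following sizes.

| Node | Sizes |
|---|---|
| $v_1$ | $1,2,2,3,4,\dots,n$ |
| $v_2$ | $1,2,3,4,\dots,n$ |
| $v_3$ | $1,3,4,\dots,n$ |
| $v_4$ | $1,2,4,\dots,n$ |
| $v_i$ with $i\ge5$ | $1,i,\dots,n$ |

These multisets are distinct, so by (M3) every row has $n$ distinct colors. Suppose a singleton row of a connected instance shares a color with a singleton row of this one. As in Proposition 4.4, the two rows are equal. By (M1), matching equal colors is then an isomorphism. The same conclusion holds for a component with one node.

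**Step 3: certification.** Suppose $(G,\mathcal T(G))\equiv(H,\mathcal F')$. In $G$, every entry receives an (M3) message from a singleton, and this message records that $|S|\ge1$. Hence $\mathcal F'$ contains all singletons and does not contain the empty set.

By (M1), the color $c(\{u\},v)$ determines whether $u$ and $v$ lie in the same component. By (M3), it determines whether some super-node contains both. These two conditions are equivalent in $G$, and hence in $H$. So every member of $\mathcal F'$ lies within one component. Consequently, when $S$ and $v$ lie in the same component, $c(S,v)$ equals the color computed in that component alone.

The multisets of colors $c(\{v\},v)$ agree in the two instances. Match the nodes of $G$ and $H$ accordingly. By Proposition 4.4 and Step 2, matched nodes lie in 3-WL-equivalent components. For each 3-WL class of connected graphs, $G$ and $H$ therefore have equally many nodes in components of that class, and so equally many such components. Disjoint unions preserve 3-WL equivalence, which proves item 2.

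**Step 4: beyond every fixed level.** For every $k$, Dawar and Khan [15, Section 3] construct a connected unlabeled graph that has no nontrivial automorphism, but has two distinct nodes that $(k+1)$-WL does not distinguish. It consists of variable gadgets with two nodes, clause gadgets with four nodes, and auxiliary nodes that order the variables. Color refinement recovers this order, and each clause gadget is determined by its variables. So the fibers have size at most four.

Attach a long pendant path to one or the other of the two nodes. This gives two exceptional graphs that are $k$-WL-equivalent. They are not isomorphic, because an isomorphism would restrict to a nontrivial automorphism of the original graph. Step 2 separates them, which proves item 3. ∎

### B.4 Proofs of Section 4.3

Both lower bounds use the fact that the bag of an equivariant coarsening is invariant under the automorphisms of the graph.

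*Proof of Proposition 4.5.* For $s\in\{2,4,6,8,10\}$, let $G_s$ be the graph on $\mathbb Z_n$ with steps $\pm1$ and $\pm s$. Consider a closed walk of length at most $s$, with net numbers $a$ and $b$ of the two kinds of step. Since $|a+bs|\le100<n$, we have $a=-bs$. The length bound then forces $a=b=0$, so the length is even. Hence the shortest odd closed walk in $G_s$ has length $s+1$. Node marking counts closed walks, so GNN-SSWL+ separates all five graphs.

Because $n$ is prime, every nonempty proper subset of $\mathbb Z_n$ has $n$ distinct translates. An invariant bag of size less than $n$ is therefore one of the four subsets of $\{\emptyset,V\}$. If all five graphs had such bags, two would have the same one. Both graphs are 4-regular, so their rows would be constant and equal in every round. This contradicts the assumption on $\mathcal T$.

For the converse, give exceptional graphs their bag of size $2n$, and give all other graphs the singletons. The network knows $|S|$, so it can ignore every larger super-node and simulate GNN-SSWL+, as in [1, Appendix D]. It also separates the 3-WL-equivalent pair from Step 4 of Appendix B.3. ∎

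*Proof of Theorem 4.6.* Call a one-dimensional subspace a *point*. The nodes of $G$ are the points of the symplectic space $\mathbb F_3^{2d}$. The nodes of $H$ are the singular points of a nondegenerate quadratic space $\mathbb F_3^{2d+1}$. In both graphs, distinct orthogonal points are adjacent. The two graphs are strongly regular with the same parameters, and have $n=(3^{2d}-1)/2$ nodes [19, Chapter 2].

Let $\Gamma=\mathrm{Sp}(2d,3)$, and let $\mathcal F$ be a $\Gamma$-invariant bag on $G$ with $|\mathcal F|<3^{4d-7}$. We show that 4-WL separates $G$ and $H$, but that $(G,\mathcal F)\equiv(H,\mathcal F')$ for some $\mathcal F'$. This suffices, because $3^{4d-7}>n^2/600$.

**Step 1: 4-WL separates the graphs.** Consider the following sentence with four variables: there are distinct pairwise nonadjacent nodes $x,y,z$ such that every common neighbor of $x$ and $y$ is adjacent to $z$.

It holds in $G$, as witnessed by three points of a nondegenerate two-dimensional subspace. In $H$, the common neighbors of nonadjacent $x,y$ span $\langle x,y\rangle^\perp$. So $z$ would lie in $\langle x,y\rangle$, whose only singular points are $x$ and $y$. Thus the sentence fails in $H$.

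**Step 2: subgroups of small index fix a point.** We use one result from group theory: every irreducible maximal subgroup of $\mathrm{Sp}(2d,3)$ has order at most $3^{d^2+O(d)}$. This follows from Aschbacher's theorem [20], the orders of the geometric subgroups [22, Chapter 4], and Liebeck's bound for the remaining subgroups [21]. Since $|\Gamma|\ge3^{2d^2}$, for large $d$ every proper subgroup $K$ of index less than $3^{4d-7}$ is reducible.

So $K$ fixes a subspace of some dimension $j\ge1$. Passing to its orthogonal complement if necessary, assume $j\le d$. By Witt's theorem, an ordered basis of this subspace has at least
$$\prod_{i=0}^{j-1}(3^{2d-i}-3^i)\ge\prod_{i=0}^{j-1}3^{2d-i-1}$$
images under $\Gamma$. Each subspace of dimension $j$ has at most $3^{j^2}$ ordered bases. Hence
$$[\Gamma:K]\ge3^{\,2dj-(3j^2+j)/2}.$$
The exponent is concave in $j$. It equals $4d-7$ at $j=2$ and $(d^2-d)/2$ at $j=d$. For large $d$ this forces $j=1$, so $K$ fixes a point. In particular, every proper subgroup of $\Gamma$ has index at least $n\ge3^{2d-1}$.

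**Step 3: the possible super-nodes.** Let $S\in\mathcal F$ have stabilizer $K$, so that $[\Gamma:K]\le|\mathcal F|$. If $K=\Gamma$, then $S$ is $\emptyset$ or $V$. Otherwise $K$ fixes a point $u$, and it has index less than $3^{2d-6}$ in the stabilizer $\Gamma_u$. By Step 2 for $d-1$, the group $K$ maps onto $\mathrm{Sp}(u^\perp/u)$.

The unipotent radical $U$ of $\Gamma_u$ is extraspecial of order $3^{2d-1}$. The group $\Gamma_u$ acts on $U/Z(U)$ as it does on $u^\perp/u$, up to scalars. By the index bound, $K\cap U$ has nonzero image in $U/Z(U)$. This image is $K$-invariant, so it is all of $U/Z(U)$. Since $Z(U)=[U,U]$, we get $U\le K$.

The group $U$ is transitive on the points not orthogonal to $u$. On each totally isotropic line through $u$, it is transitive on the points other than $u$. The group $K$ is transitive on these lines, since they correspond to the points of $u^\perp/u$. So $K$ has exactly three orbits: $\{u\}$, the neighbors of $u$, and the remaining nodes.

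Let $\chi$ take the three values *equal*, *adjacent* and *nonadjacent*. We have shown that every $S\in\mathcal F$ has the form $P[u]$ for a set $P$ of these values. Since $\Gamma$ is transitive on nodes, $\mathcal F$ is a union of layers. Let $\mathcal F'$ consist of the layers of the same sets $P$ in $H$.

**Step 4: the instances are equivalent.** The number of nodes $y$ with prescribed values $\chi(u,y)$ and $\chi(y,v)$ depends only on those values and on $\chi(u,v)$. It is the same in $G$ and $H$. Consequently, the sizes, intersection size, equality and adjacency of $P[u]$ and $P'[u']$ depend only on $P$, $P'$ and $\chi(u,u')$, in the same way in both graphs. In particular, the same layers coincide in both graphs, and the number of nodes $u$ that give one member of a layer depends only on $P$.

We claim that $c_t(P[u],v)$ depends only on $P$ and $\chi(u,v)$, in the same way in both graphs. This is clear for $t=0$. For the induction step, (M1) and (M4) count nodes $v'$ according to their relations to $u$ and $v$. For each layer, (M2) and (M3) count nodes $u'$ according to their relations to $u$ and $v$, divided by the multiplicity of that layer. All these counts agree, which proves the claim.

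Corresponding layers thus have equally many members and identical rows. Hence $(G,\mathcal F)\equiv(H,\mathcal F')$. ∎
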